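# A short proof of the a-priori error estimate for sequential linear programming in nonconvex variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartels and Roubíček approximate Young-measure solutions of scalar nonconvex variational problems by a sequence of finite linear programs, and bound the $L^2$-error in terms of two meshes and the number of iterations. Their setting is a locally $C^{1,1}$ density whose convex envelope is uniformly convex in one direction, a lower-order term whose derivative has a small Lipschitz constant, and discrete solutions that obey a maximum principle and have gradients interior to a suitable fixed polytope. We derive their estimate from one energy comparison and one elementary lemma on convex envelopes. No stress estimate and no extension of boundary data is needed. The contraction constant has to be corrected on domains of width larger than $\pi^2$.

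**Key Words.** Young measures, relaxation, convex envelope, sequential linear programming, a-priori error estimate.

**AMS Subject Classification:** 49M05, 65K10, 65N15, 65N30.

## 1. Introduction

When an energy density is not convex in the gradient, minimizing sequences may oscillate, and a generalized solution consists of a function together with a Young measure, cf. [11]. Restricting the measures to finitely many atoms makes such solutions computable [2, 6]. For the scalar problem

$$(\mathfrak P)\qquad \text{Minimize }\int_\Omega F(x,\nabla u)+G(x,u)\,\mathrm dx\quad\text{over }\ \mathcal A:=\{u\in W^{1,p}(\Omega);\ u|_{\partial\Omega}=u_{\rm D}\},$$

Bartels and Roubíček [4] combined this discretization with repeated linearization of $G$, so that each step is a linear program. Their main theorem [4, Theorem 4.6] bounds the total error of the method. It is the subject of this paper; their separate a-posteriori estimate is not considered.

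The proof in [4] reaches the error in $u$ by way of the error in the stress, and it imports three results:

- an estimate of the distance between the discrete Lagrange multiplier and the stress [2, 6];
- an $L^{p'}$-inequality for stress differences [5], which is used to absorb terms;
- an extension of the boundary interpolation error into $\Omega$ [3].

Energy arguments are well known for finite elements with an exactly known convex density. A recent account is [7, Appendix A], where the best-approximation bound also rests on a stress inequality.

We need none of the three results. The idea is to add the best-approximation error to the discrete solution. The resulting function has the exact boundary values and differs from the exact solution of the linearized problem by a *discrete* test function. Its excess energy is therefore a difference of two values of one convex function $H$, the gap between $F^{**}$ and the supporting hyperplane supplied by the linear program. Two pointwise bounds for $H$ finish the proof.

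Some ingredients are borrowed. The contraction argument in Lemma 3.1 is that of [4]. Splitting an error at a best approximation is familiar from Strang's lemmas [8]. Bounding a convex envelope by moving the points of a convex combination is a device from the regularity theory of envelopes [1, 10].

Section 2 recalls the relaxation and Section 3 treats the linearization. Section 4 lists the hypotheses on the discrete problems and proves the estimate, Theorem 4.4. Our contraction constant can be taken equal to that of [4] whenever the Poincaré inequality used there is valid. Remark 3.2 shows that a correction is needed in general.

## 2. The relaxed problem

Let $\Omega\subset\mathbb R^n$ be a bounded polyhedral Lipschitz domain, $p\ge2$, and $u_{\rm D}\in W^{1-1/p,p}(\partial\Omega)\cap C(\partial\Omega)$. We write $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. As in [4], $F$ and $G$ are Carathéodory functions with

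$$c_1|s|^p\le F(x,s)\le c_2(1+|s|^p),\qquad |G(x,u)|\le\alpha(x)+c_3|u|^q. \tag{2.1}$$

Here $c_1,c_2,c_3>0$, $\alpha\in L^1(\Omega)$, $1<q<\infty$, and $q<pn/(n-p)$ if $p<n$.

An $L^p$-*Young measure* is a weakly* measurable family $\nu=(\nu_x)_{x\in\Omega}$ of probability measures on $\mathbb R^n$ whose $p$-th moments are integrable over $\Omega$. The relaxed problem is

$$(\mathfrak{RP})\qquad\left\{\begin{array}{ll}\text{Minimize}&\displaystyle\int_\Omega\Big[\int_{\mathbb R^n}F(x,s)\,\nu_x(\mathrm ds)+G(x,u)\Big]\mathrm dx,\\[2mm] \text{subject to}&u\in\mathcal A,\quad \nu\text{ an $L^p$-Young measure},\quad\displaystyle\int_{\mathbb R^n}s\,\nu_x(\mathrm ds)=\nabla u(x)\ \text{ a.e.}\end{array}\right.$$

Let $W(x,\cdot):=F^{**}(x,\cdot)$ be the convex envelope of $F(x,\cdot)$. For fixed $u$, the minimum over $\nu$ in $(\mathfrak{RP})$ equals $\int_\Omega W(x,\nabla u)+G(x,u)\,\mathrm dx$; this is classical, see [9, 11]. From now on $(u,\nu)$ denotes a solution of $(\mathfrak{RP})$, so $u$ minimizes this last integral over $\mathcal A$.

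## 3. Linearization of $(\mathfrak{RP})$

Primes denote derivatives in the second variable. Following [4], we assume that $W(x,\cdot)$ and $G(x,\cdot)$ are of class $C^1$ and that, for a unit vector $s^*$ and constants $c_4>0$, $\ell_G\ge0$,

$$c_4\big(s^*\cdot(s_1-s_2)\big)^2\le\big(W'(x,s_1)-W'(x,s_2)\big)\cdot(s_1-s_2), \tag{3.1}$$

$$|G'(x,u_1)-G'(x,u_2)|\le\ell_G|u_1-u_2|. \tag{3.2}$$

Let $c_{\rm P}$ be any constant for which

$$\|\phi\|_2^2\le c_{\rm P}\|s^*\cdot\nabla\phi\|_2^2\quad\text{for all }\phi\in W^{1,p}_0(\Omega),\qquad\text{and put}\quad \ell:=\frac{c_{\rm P}\ell_G}{c_4}. \tag{3.3}$$

If $D$ is the width of $\Omega$ in the direction $s^*$, the one-dimensional Poincaré inequality allows $c_{\rm P}=(D/\pi)^2$.

For $\bar u\in L^2(\Omega)$, replace $G(x,\cdot)$ in $(\mathfrak{RP})$ by its linearization at $\bar u(x)$. The first component $S(\bar u)$ of a solution then minimizes the convex, coercive functional $v\mapsto\int_\Omega W(x,\nabla v)+G'(x,\bar u)v\,\mathrm dx$ over $\mathcal A$. It is unique by (3.1) and (3.3), and it satisfies

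$$\int_\Omega W'(x,\nabla S(\bar u))\cdot\nabla\phi+G'(x,\bar u)\,\phi\,\mathrm dx=0\qquad\text{for all }\phi\in W_0^{1,p}(\Omega). \tag{3.4}$$

These integrals are finite. Indeed, convexity and (2.1) give $|W'(x,s)|\le C(1+|s|^{p-1})$. With $t=\max(q,2)$, Taylor's formula for $G(x,\cdot)$ between $0$ and $(1+\alpha(x))^{1/t}$ gives $G'(\cdot,0)\in L^{t'}(\Omega)$.

**Lemma 3.1.** *Let* (2.1) *and* (3.1)–(3.3) *hold. Then $\|S(\bar u)-u\|_2\le\ell\,\|\bar u-u\|_2$ for every $\bar u\in L^2(\Omega)$.*

*Proof.* The Euler–Lagrange equation for $u$ is (3.4) with $u$ in place of both $S(\bar u)$ and $\bar u$. Subtract the two equations and take $\phi=S(\bar u)-u$. By (3.1)–(3.3),

$$\frac{c_4}{c_{\rm P}}\|\phi\|_2^2\le\int_\Omega\big(G'(x,u)-G'(x,\bar u)\big)\phi\,\mathrm dx\le\ell_G\|\bar u-u\|_2\|\phi\|_2.\qquad\square$$

In particular, the exact iteration $u^{(k)}=S(u^{(k-1)})$ converges geometrically to $u$ if $\ell<1$.

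**Remark 3.2.** In [4], inequality (3.3) is used with $c_{\rm P}=D$, which gives the constant $\ell_2=D\ell_G/c_4$. This choice is admissible for $D\le\pi^2$, but not in general. Take

$$D=4\pi^2,\quad\Omega=(0,D)^2,\quad s^*=(1,0),\quad F=\tfrac12|s|^2,\quad G=\frac{u^2}{4D},\quad u_{\rm D}=0.$$

Then $\ell_2=1/2$. However, the first Dirichlet eigenvalue of $-\Delta$ is $2\pi^2/D^2=\ell_G$. Its eigenfunction $\bar u$ therefore satisfies $S(\bar u)=-\bar u$, and the iteration does not converge. Thus $\ell_2$ must be understood with a valid Poincaré constant, as in (3.3).

## 4. Discretization of the linearized problems

### 4.1. The linear programs and their optimality conditions

Let $\mathcal T$ be a conforming simplicial triangulation of $\Omega$ with nodal interpolation operator $\mathcal I_{\mathcal T}$. Let $V_h$ be the space of continuous piecewise affine functions, and put

$$\mathcal A_h:=\{v\in V_h;\ v|_{\partial\Omega}=\mathcal I_{\mathcal T}u_{\rm D}\}.$$

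Fix a compact convex polytope $\omega\subset\mathbb R^n$ with nonempty interior. Let $\tau$ be a shape-regular triangulation of $\omega$ with mesh size $d$, nodes $\mathcal N_\tau$, and nodal interpolation operator $\mathcal I_\tau$.

Start from $u^{(0)}_{d,h}\in L^2(\Omega)$. For $j\ge1$, let $(u^{(j)}_{d,h},\nu^{(j)}_{d,h})$ solve the linear program

$$(\mathfrak{RP}^{(j)}_{d,h})\qquad\left\{\begin{array}{ll}\text{Minimize}&\displaystyle\int_\Omega\Big[\int_{\mathbb R^n}F(x,s)\,\mu_x(\mathrm ds)+G'(x,u^{(j-1)}_{d,h})\,v\Big]\mathrm dx,\\[2mm] \text{subject to}&v\in\mathcal A_h,\quad\displaystyle\int_{\mathbb R^n}s\,\mu_x(\mathrm ds)=\nabla v(x)\ \text{ a.e.},\end{array}\right.$$

in which the $\mu_x$ are probability measures on $\mathcal N_\tau$ that are constant on each element of $\mathcal T$.

Theorem 4.6 of [4] presupposes the conditions of Lemmas 4.1 and 4.3 of that paper. Of these we use the following, for almost all $x$ and for each step $j$.

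**(H1)** $F'(x,\cdot)$ is Lipschitz on bounded sets, uniformly in $x$, and $(F(x,\cdot)|_\omega)^{**}=W(x,\cdot)|_\omega$.

**(H2)** $\nabla u^{(j)}_{d,h}(x)\in\operatorname{int}\omega$.

**(H3)** There is an elementwise constant multiplier $\lambda=\lambda^{(j)}_{d,h}:\Omega\to\mathbb R^n$ such that every atom of $[\nu^{(j)}_{d,h}]_x$ minimizes $s\mapsto F(x,s)-\lambda(x)\cdot s$ over $\mathcal N_\tau$, and

$$\int_\Omega\lambda\cdot\nabla\phi+G'(x,u^{(j-1)}_{d,h})\,\phi\,\mathrm dx=0\qquad\text{for all }\phi\in V_h\text{ with }\phi|_{\partial\Omega}=0. \tag{4.1}$$

**Remark 4.1.** Shape regularity of $\tau$ and uniformity in $x$ spell out how we read "regular" and "$C^{1,1}_{loc}$" in [4].

Condition (H3) is [4, (4.3)–(4.4)] and comes from linear-programming duality. For some elementwise constant $\lambda$, the solution minimizes the cost plus $\int_\Omega\lambda\cdot(\nabla v-\int s\,\mu_x(\mathrm ds))\,\mathrm dx$, with $v$ and $\mu$ now independent. Varying $v$ gives (4.1). Varying $\mu$ gives the condition on the atoms, with $F$ averaged over each element. Hence (H3) is automatic if $F$ is elementwise independent of $x$. For other $F$, it is among the hypotheses that [4] makes through its Lemma 4.3.

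### 4.2. A pointwise estimate

Fix $j$ and a point $x$ at which the assumptions hold, and suppress both in the notation. Put

$$m:=\min_{s\in\mathcal N_\tau}\big(F(s)-\lambda\cdot s\big),\qquad g(s):=F(s)-\lambda\cdot s-m,\qquad H(s):=W(s)-\lambda\cdot s-m.$$

Then $H$ is convex and $H\le g$. By (H3), $g$ is nonnegative at all nodes and vanishes at the atoms of $\nu_{d,h}$. The mean of this measure is $a:=\nabla u_{d,h}(x)$.

**Lemma 4.2.** *Let* (2.1) *and* (H1)–(H3) *hold. Then, for all $s,e\in\mathbb R^n$,*

$$H(s)\ge-Cd\,(1+|s|), \tag{4.2}$$

$$H(a+e)\le C\,(d+|e|^2+|e|^p). \tag{4.3}$$

*The constant depends only on $F$, $p$, $\omega$, and the shape regularity of $\tau$.*

*Proof.* Let $R:=\operatorname{diam}\omega\ge d$. On each simplex of $\tau$, the interpolation error of the $C^{1,1}$-function $g$ satisfies $|g-\mathcal I_\tau g|\le Cd^2$ and $|g'-(\mathcal I_\tau g)'|\le Cd$, see [8, Section 3.1]. Since $\mathcal I_\tau g\ge0$, the constant $-Cd^2$ is a convex minorant of $g|_\omega$. So (H1) gives

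$$H\ge-Cd^2\quad\text{on }\omega. \tag{4.4}$$

To obtain (4.2), we find a point of $\omega$ at which $H'$ is small. By Carathéodory's theorem, $a$ is a convex combination of atoms $s_0,\dots,s_n$, with repetitions allowed. Their arithmetic mean $b$ is interior to $\omega$. Otherwise a facet containing $b$ would contain every $s_i$, and hence $a$, contrary to (H2).

Let $Z_i$ be the set of vectors $v$ with $|v|\le1$ such that $s_i+tv\in\omega$ for small $t>0$. Put $Z:=(Z_0+\dots+Z_n)/(n+1)$. This set contains $(\omega-b)/R$, so it is a neighbourhood of $0$. Since $Z_i$ depends only on which facets contain $s_i$, only finitely many sets $Z$ can occur. Hence $Z$ contains a closed ball about $0$ whose radius $\rho>0$ depends only on $\omega$.

The function $\mathcal I_\tau g$ attains its minimum $0$ at $s_i$, so its one-sided derivative there along any $v\in Z_i$ is nonnegative. Thus $g'(s_i)\cdot v\ge-Cd$, and Taylor's formula yields

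$$H(s_i-dv)\le g(s_i-dv)\le Cd^2\qquad\text{for }v\in Z_i.$$

Averaging over $i$ and using convexity, we get $H\le Cd^2$ on $b-dZ$. Together with (4.4), this gives

$$H'(b)\cdot y\le H(b+y)-H(b)\le Cd^2\qquad\text{for }|y|=\rho d.$$

Therefore $|H'(b)|\le Cd$, and (4.2) follows from $H(s)\ge H(b)+H'(b)\cdot(s-b)$ and (4.4).

For (4.3), let $s$ be an atom. Since $g(s)=0$,

$$g(s+e)+g(s-e)=F(s+e)+F(s-e)-2F(s)\le C(|e|^2+|e|^p),$$

by (H1) if $|e|\le R$ and by (2.1) otherwise. Moreover, $g(s-e)\ge H(s-e)\ge-Cd(1+|e|)$ by (4.2). Hence

$$H(s+e)\le g(s+e)\le C(d+|e|^2+|e|^p).$$

Integrating with respect to $\nu_{d,h}$ and applying Jensen's inequality proves (4.3). $\square$

### 4.3. The a-priori error estimate

As in [4], let $\tilde u^{(j)}:=S(u^{(j-1)}_{d,h})$. We abbreviate

$$\delta_j:=\min_{w_h\in\mathcal A_h}\|\nabla(\tilde u^{(j)}-w_h)\|_p,\qquad\beta:=\|u_{\rm D}-\mathcal I_{\mathcal T}u_{\rm D}\|_{L^2(\partial\Omega)}.$$

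Constants may now depend on the data, on $c_{\rm P}$, on $\omega$, and on the shape regularity of $\tau$. As in [4], they may also depend on an a-priori bound $M$ for $\|\nabla\tilde u^{(j)}\|_p+\|\nabla u^{(j)}_{d,h}\|_p$. They are otherwise independent of the iteration index and of the two triangulations.

**Proposition 4.3.** *Let* (2.1), (3.1)–(3.3), *and* (H1)–(H3) *hold. Then*

$$\|\tilde u^{(j)}-u^{(j)}_{d,h}\|_2\le C\big(\delta_j+\sqrt d+\beta\big).$$

*Proof.* Write $z=\tilde u^{(j)}$ and $u_h=u^{(j)}_{d,h}$. Let $w_h$ attain $\delta_j$, and put

$$r:=z-w_h,\qquad\phi:=u_h-w_h,\qquad\text{so that}\quad z+\phi=u_h+r.$$

The function $\phi$ belongs to $V_h$ and vanishes on $\partial\Omega$. So (3.4) and (4.1) give

$$\int_\Omega W'(x,\nabla z)\cdot\nabla\phi\,\mathrm dx=\int_\Omega\lambda\cdot\nabla\phi\,\mathrm dx.$$

We integrate (3.1) along the segment from $\nabla z$ to $\nabla z+\nabla\phi$, insert this identity, and apply Lemma 4.2:

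$$\begin{aligned}\frac{c_4}2\|s^*\cdot\nabla\phi\|_2^2&\le\int_\Omega W(x,\nabla z+\nabla\phi)-W(x,\nabla z)-W'(x,\nabla z)\cdot\nabla\phi\,\mathrm dx\\&=\int_\Omega H(x,\nabla u_h+\nabla r)-H(x,\nabla z)\,\mathrm dx\\&\le C\int_\Omega d\,(1+|\nabla z|)+|\nabla r|^2+|\nabla r|^p\,\mathrm dx\ \le\ C(d+\delta_j^2).\end{aligned}$$

The last step uses $p\ge2$ and $\delta_j\le\|\nabla(z-u_h)\|_p\le M$. By (3.3), $\|\phi\|_2\le C(\sqrt d+\delta_j)$. Friedrichs' inequality gives

$$\|r\|_2\le C\big(\|\nabla r\|_2+\|r\|_{L^2(\partial\Omega)}\big)\le C(\delta_j+\beta).$$

Since $z-u_h=r-\phi$, the claim follows. $\square$

Part (ii) of the next theorem is [4, Theorem 4.6], with $\ell_2$ understood as in Remark 3.2. Its formulation involves two further items from [4].

First, for the boundary sides $E$ of $\mathcal T$ (edges if $n=2$, faces if $n=3$), put $h_{\mathcal E}|_E:=\operatorname{diam}E$, and let $\partial^2_{\mathcal E}u_{\rm D}$ be the sidewise second derivative of $u_{\rm D}$.

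Second, $\varrho'$ is the conjugate of an exponent $\varrho\in(1,2]$ for which, with some $c_7>0$ and $\sigma\ge0$,

$$|W'(x,s_1)-W'(x,s_2)|^\varrho\le c_7(1+|s_1|^\sigma+|s_2|^\sigma)\big(W'(x,s_1)-W'(x,s_2)\big)\cdot(s_1-s_2). \tag{4.5}$$

Here this stress inequality serves only to identify $\varrho'$.

**Theorem 4.4.** *Let* (2.1), (3.1)–(3.3), *and* (H1)–(H3) *hold, and let $(u,\nu)$ solve $(\mathfrak{RP})$.*

(i) *For every $k\ge1$,*

$$\|u-u^{(k)}_{d,h}\|_2\le\ell^k\|u-u^{(0)}_{d,h}\|_2+C\sum_{j=1}^k\ell^{k-j}\big(\delta_j+\sqrt d+\beta\big). \tag{4.6}$$

(ii) *Assume in addition, as in* [4], *that $\ell<1$, that* (4.5) *holds, that $n\in\{2,3\}$, and that $u_{\rm D}|_E\in W^{2,2}(E)$ for all boundary sides $E$. Then, for every $u^{(0)}\in\mathcal A$,*

$$\begin{aligned}\|u-u^{(k)}_{d,h}\|_2^2\le C\Big(&\ell^{2k}\|u-u^{(0)}\|_2^2+\sum_{j=1}^k\inf_{w_h\in\mathcal A_h}\|\nabla(\tilde u^{(j)}-w_h)\|_p^{\varrho'}+\|u^{(0)}-u^{(0)}_{d,h}\|_2^2\\&+k\big(d\,\|W''\|_{L^\infty(\Omega\times\omega)}+\|h_{\mathcal E}^{3/2}\partial^2_{\mathcal E}u_{\rm D}\|^2_{L^2(\partial\Omega)}\big)\Big).\end{aligned}$$

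*Proof.* (i) Insert $\tilde u^{(j)}$ and apply Lemma 3.1 and Proposition 4.3:

$$\|u-u^{(j)}_{d,h}\|_2\le\ell\,\|u-u^{(j-1)}_{d,h}\|_2+C\big(\delta_j+\sqrt d+\beta\big).$$

Iterating gives (4.6).

(ii) Insert $u^{(0)}$ in the first term of (4.6) and square. By the Cauchy–Schwarz inequality, the square of the sum is at most $3(1-\ell^2)^{-1}\sum_{j=1}^k(\delta_j^2+d+\beta^2)$. It remains to compare these three terms with those in the assertion.

By (3.1), $|W'(x,s+ts^*)-W'(x,s)|\ge c_4t$ for $t>0$. Combined with (4.5), this gives $(c_4t)^{\varrho-1}\le Ct$ for small $t$. Hence $\varrho=\varrho'=2$, and $\delta_j^2=\delta_j^{\varrho'}$.

The same lower bound gives $\|W''\|_{L^\infty(\Omega\times\omega)}\ge c_4$, so $d\le c_4^{-1}d\,\|W''\|_{L^\infty(\Omega\times\omega)}$.

Finally, the nodal interpolation estimate on segments and triangles [8, Section 3.1] gives

$$\beta\le C\|h_{\mathcal E}^2\partial^2_{\mathcal E}u_{\rm D}\|_{L^2(\partial\Omega)}\le C\|h_{\mathcal E}^{3/2}\partial^2_{\mathcal E}u_{\rm D}\|_{L^2(\partial\Omega)}.\qquad\square$$

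**Remark 4.5.** For $\ell<1$, the weights in (4.6) sum to at most $1/(1-\ell)$, so the factor $k$ in (ii) can be dropped. Suppose that $\delta_j+\beta=O(h^\gamma)$ uniformly in $j$, where $h$ is the mesh size of $\mathcal T$, and that the starting values are bounded in $L^2(\Omega)$. Then $d\le h^{2\gamma}$ and $\ell^k\le h^\gamma$ give an error $O(h^\gamma)$, without the logarithmic factor in [4, (4.15)].

**Remark 4.6.** If the discrete gradients keep a fixed distance $\kappa>0$ from $\partial\omega$, the point $b$ in Lemma 4.2 is not needed and the estimate improves. Jensen's inequality gives $H(a)\le0$. For $|s-a|>\kappa$ and $t=\kappa/|s-a|$, (4.4) and convexity then yield

$$-Cd^2\le H(a+t(s-a))\le tH(s).$$

Thus (4.2), and with it (4.3), holds with $d^2$ in place of $d$. Consequently, $\sqrt d$ can be replaced by $d$ in (4.6), with a constant that also depends on $\kappa$.
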